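# The Price of Short Tasks in Meta-Learned Sample Compression: Trading Task Length for Message Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample compression hypernetworks learn their reconstruction function from a collection of tasks, then certify predictors rebuilt from $c$ retained examples and a $b$-bit message. We ask how long the training tasks must be when the reconstruction function is deployed on datasets of size $m$. We show that missing task length can be paid for in message bits, and we determine the price. With $n$ training tasks of $s$ examples each, competing with the best member of a finite family of reconstruction functions takes, in the worst case,

$$\max\Big\{0,\ \log_2\frac{m^c}{s^c\min\{s,\ln n\}}\Big\}$$

additional bits, up to an additive constant depending only on $c$ and the accuracy. This holds once $n$ is polynomially large and $s$ exceeds a constant multiple of the complexity term $K=\log_2\binom mc+b$. Keeping the architecture unchanged thus requires $s=\Omega(m^{c/(c+1)})$, even with unlimited tasks, whereas roughly doubling the complexity term makes $s=O(K)$ sufficient. For $s\le K/8$, meta-training can be useless altogether.

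## 1. Introduction

A sample compression bound certifies a predictor by rebuilding it from a few training examples and a short message. The reconstruction function is traditionally designed by hand. Leblanc et al. (2025) proposed to meta-learn it, so that it may be a large neural network at no cost to the certificate. Their certificate is valid however the meta-training goes. Whether it is small depends on having learned a good reconstruction function, and their theory does not address when this is possible.

This learning problem has an unusual feature. The quality of a reconstruction function depends on the size of the dataset it is used on, because a larger dataset offers more compression sets. The best function for large datasets may rely on combinations of examples that small datasets almost never contain. Can it nevertheless be learned from many small datasets?

In this work, we answer with matching upper and lower bounds. For a fixed architecture, tasks of length $s$ are worth tasks of length about $s\min\{s,\ln n\}^{1/c}$, and no more. Beyond that length, each doubling of the deployment size costs $c$ message bits. This gives the message a new role: besides describing the current task, it settles what meta-training on short tasks could not decide.

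Section 2 sets up the problem and Section 3 states the results. The proofs are in the appendices.

**Related works.** We use the task environment model of Baxter (2000). The closest results on task length are those of Aliakbarpour et al. (2024) and Y. Alon et al. (2024), who bound the number of examples per task in terms of VC dimensions and dual Helly numbers. They learn a hypothesis class, whose quality does not depend on the deployment size; this corresponds to $c=0$ here. Work on the existence of compression schemes (Littlestone & Warmuth, 1986; Moran & Yehudayoff, 2016; Cai et al., 2026) builds the reconstruction function from a known concept class. We know of no earlier bounds on the task length needed to learn one.

Several of our tools come from other fields.

- The exponent $c/(c+1)$ is that of quantum subset finding (Ambainis, 2007; Childs & Eisenberg, 2005). Such algorithms yield low-degree polynomials (Beals et al., 2001), and Sherstov (2018) gave a classical construction for the decision problem. Lemma C.1 is a self-contained polynomial version of quantum walk search (Szegedy, 2004; Magniez et al., 2011).
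- The minimax step of our upper bound is the stable lottery argument of Cheng et al. (2020).
- Moment matching and a logarithmic extrapolation range are familiar from estimating unseen species (Orlitsky et al., 2016; Wu & Yang, 2019). Viewing a probability as a polynomial in a planting parameter follows Aaronson & Shi (2004) and Zhandry (2012).

## 2. Sample Compression and Meta-Learning

**The prediction problem.** A task $\mathcal D$ is a distribution on $\mathcal Z=\mathcal X\times\mathcal Y$, and the loss takes values in $[0,1]$. We write $\mathcal L_{\mathcal D}(h)$ for the expected loss of a predictor $h$, and $\widehat{\mathcal L}_T(h)$ for its average loss on a dataset $T$. All maps are assumed measurable.

### 2.1. Sample Compression Framework

**The reconstruction function.** A *$(c,b)$-reconstructor* $R$ maps $c$ examples and a message $\omega\in\{0,1\}^b$ to a predictor. For a dataset $S$ of size $m$ and a set $\mathbf j$ of $c$ indices, $S_{\mathbf j}$ is the corresponding subsequence and $S_{\bar{\mathbf j}}$ is the rest. There are $2^K$ pairs $(\mathbf j,\omega)$, where

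$$K=\log_2\binom mc+b$$

is the *complexity term*. We assume $m\ge 2c$, so that $m\le 2^K$ when $c\ge1$.

**A known bound.** Leblanc et al. (2025) certify their predictors with the following result, in which kl is the binary relative entropy.

**Theorem 2.1** (Sample compression with uniform priors; Bazinet et al., 2025). *For any task $\mathcal D$, any $(c,b)$-reconstructor $R$ and any $\delta\in(0,1]$, with probability at least $1-\delta$ over $S\sim\mathcal D^m$, every $h=R(S_{\mathbf j},\omega)$ satisfies*

$$\mathrm{kl}\big(\widehat{\mathcal L}_{S_{\bar{\mathbf j}}}(h),\mathcal L_{\mathcal D}(h)\big)\le\frac{K\ln2+\ln(2\sqrt{m-c}/\delta)}{m-c}.$$

### 2.2. A Short-Task Meta-Learning Framework

**The meta-prediction problem.** An *environment* $\mathbf D$ is a distribution over tasks. The *deployment risk* of $R$ is

$$\rho(R;\mathbf D)=\mathbb E_{\mathcal D\sim\mathbf D}\ \mathbb E_{S\sim\mathcal D^m}\ \min_{\mathbf j,\omega}\mathcal L_{\mathcal D}\big(R(S_{\mathbf j},\omega)\big).$$

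No compressor paired with $R$ has a smaller expected loss. Conversely, by Pinsker's and Hoeffding's inequalities, minimizing the certificate of Theorem 2.1 gives an expected certificate of at most $\rho(R;\mathbf D)+O(\sqrt{(K+\ln(m/\delta))/m})$.

A *meta-learner* knows $m$ and a finite family $\mathfrak R$ of $(c,b)$-reconstructors. For a neural network, $\log_2|\mathfrak R|$ is at most the number of bits in its weights. The meta-learner receives $n\ge2$ datasets of size $s$, each drawn from an independent task of $\mathbf D$. It may be randomized, and it outputs a reconstructor $\widehat R$, not necessarily in $\mathfrak R$. Its goal is

$$\mathbb E\,\rho(\widehat R;\mathbf D)\le\min_{R\in\mathfrak R}\rho(R;\mathbf D)+\varepsilon\qquad\text{for every environment }\mathbf D.\tag{1}$$

**An example: rare prototypes.** Let $c=1$. Suppose $R$ succeeds when handed a prototype, and that prototypes have mass $10/m$ in every task. Suppose $R'$ has its own prototypes, which have mass $1000/m$ in one task out of a hundred and are absent from the others. For $s\ll m/1000$, both succeed on about a $10s/m$ fraction of the datasets. At deployment, $R$ nearly always succeeds and $R'$ nearly always fails.

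## 3. The Price of Short Tasks

Fix $c\ge1$ and $\varepsilon\in(0,\frac12)$. Throughout, $C$ is a sufficiently large constant depending only on $c$ and $\varepsilon$, and constants hidden in $O(\cdot)$ depend only on these two parameters. Define

$$k=\min\{s,\lceil\ln n\rceil\},\qquad \Lambda=\log_2\frac{m^c}{k\,s^c}.$$

### 3.1. A Longer Message Is Sufficient

A list $\mathbf R=(R_1,\dots,R_L)$ of $(c,b)$-reconstructors is itself a $(c,b+\lceil\log_2L\rceil)$-reconstructor, whose additional bits name an entry. Our meta-learners output such lists.

**Theorem 3.1** (Upper bound). *For any finite family $\mathfrak R$ of $(c,b)$-reconstructors, any $s\ge CK$ and any $n\ge(Cm^{3c}\ln(2|\mathfrak R|))^2$, some meta-learner achieves (1) with a $(c,b')$-reconstructor, where*

$$b'\le b+\max\{\Lambda,0\}+C.$$

*If $\Lambda\le-C$, then (1) can be achieved with $\widehat R\in\mathfrak R$.*

**Training objective.** A simple method already comes within $\log_2k+O(1)$ bits of this bound. Split the $i$-th training dataset into a support set $S_i$ of size $\lceil s/2\rceil$ and a query set $T_i$ of size $\lfloor s/2\rfloor$, and solve

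$$\min_{\mathbf R\in\mathfrak R^L}\ \frac1n\sum_{i=1}^n\ \min_{l,\mathbf j,\omega}\widehat{\mathcal L}_{T_i}\big(R_l((S_i)_{\mathbf j},\omega)\big).\tag{2}$$

This is a winner-take-all version (Guzmán-Rivera et al., 2012) of the objective of Leblanc et al. (2025).

**Proposition 3.2** (Winner-take-all training). *In the setting of Theorem 3.1, with $s\le m$, there is an $L\le C(m/s)^c$ for which minimizing (2) achieves (1).*

To save the remaining bits, Theorem 3.1 estimates which list entry would win on a support set of size about $sk^{1/c}$, which can exceed the size of the training datasets. See Appendices B and C for the proofs.

**Bound computation.** The list is independent of the new dataset, so Theorem 2.1 applies to it. Since $\Lambda\le\log_2\binom mc$, its complexity term is at most $2K+C$. For fixed $c$, $b$ and $\varepsilon$, tasks of length $O(\log m)$ therefore suffice at the cost of roughly doubling the complexity term.

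### 3.2. A Longer Message Is Necessary

The lower bound allows arbitrary output reconstructors, including those with another compression set size.

**Theorem 3.3** (Lower bound). *For any $b,m,s,n$ with $\Lambda\ge C$, there are a finite binary classification problem with the zero-one loss, $L\le2^\Lambda$ many $(c,b)$-reconstructors $R_a$, and environments $\mathbf D_a$, such that:*

1. *$\rho(R_a;\mathbf D_a)\le\varepsilon$ for every $a\in[L]$.*
2. *Any meta-learner that outputs $(c',b')$-reconstructors whose complexity term $K'$ satisfies*
$$K'+3c'\le K+\Lambda-C$$
*has $\mathbb E\,\rho(\widehat R;\mathbf D_a)\ge\frac12-\varepsilon$ for some $a$.*

*If $k=s$, all the environments give the same law to a training dataset, so this holds for any number of tasks.*

Taking $c'=c$ matches Theorem 3.1 up to $O(1)$ bits. Within that window, the achievable risk on this family drops from $\frac12-\varepsilon$ to $2\varepsilon$. In the regime of Theorem 3.1, the task length needed for an unchanged architecture is, up to constant factors,

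$$\max\Big\{m^{c/(c+1)},\ \frac{m}{(\ln n)^{1/c}}\Big\}.$$

Leblanc et al. (2025) also allow continuous messages, for which the certificate charges the divergence $\mathrm{KL}(Q_\Omega\|P_\Omega)$ of a posterior from a prior. These do not avoid the price.

**Corollary 3.4** (Continuous messages). *In the setting of Theorem 3.3, let a meta-learner output a reconstructor with compression set size $c'$, an arbitrary message space $\Omega$ and a prior $P_\Omega$. Suppose that*

$$B=K+\Lambda-C-\log_2\binom m{c'}-3c'>0,$$

*and let $\kappa\ge0$. Then, in some environment $\mathbf D_a$, every encoder whose posteriors satisfy $\mathrm{KL}(Q_\Omega\|P_\Omega)\le\kappa$ has expected loss at least*

$$\frac12-\varepsilon-\frac{\kappa+\ln2}{2B\ln2}.$$

See Appendix D for the proofs.

### 3.3. Tasks Shorter Than the Complexity Term

The condition $s\ge CK$ of Theorem 3.1 is also necessary, up to the constant. Below that scale, even giving up the bottleneck and the certificate does not help.

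**Theorem 3.5** (Very short tasks). *For any $m,b$ with $K\ge C$ and any $s\le K/8$, there are a finite binary classification problem and finitely many $(c,b)$-reconstructors $R_a$ and environments $\mathbf D_a$, such that:*

1. *$\rho(R_a;\mathbf D_a)\le\varepsilon$ for every $a$.*
2. *All the environments give the same law to a training dataset.*
3. *Any procedure that sees any number of training datasets, and $m$ examples of a new task, has expected zero-one loss at least $\frac12-\varepsilon$ on that task in some $\mathbf D_a$.*

The proof is in Appendix E.

## 4. Conclusion

We determined, up to an additive constant, how many message bits compensate for learning a reconstruction function on short tasks. We also showed that the complexity term of the certificate is, up to a constant factor, the shortest task length at which meta-learning can be guaranteed to work.

These are worst-case, information-theoretic results. The meta-learners are not efficient, the hard environments are artificial, and the dependence on $c$ and $\varepsilon$ is not optimized. The price for specific neural architectures, and for fewer tasks than Theorem 3.1 requires, remains open.

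## A. Polarization

For a signed measure $\mathbf U$, let $|\mathbf U|$ be its variation and $\|\mathbf U\|$ the total mass of $|\mathbf U|$. When $\mathbf U$ is a signed measure on distributions, let $\mathbf U^{(d)}=\int G^d\,\mathrm d\mathbf U(G)$. Thus $\mathbf D^{(s)}$ is the law of a training dataset.

The following identity is classical; see Kerns & Székely (2006) for signed mixtures of this kind.

**Lemma A.1.** *For $z=(z_1,\dots,z_d)$ and nonempty $I\subseteq[d]$, let $G_I$ be the empirical distribution of $(z_i)_{i\in I}$, and put*

$$\mathbf U_z=\sum_{I\neq\emptyset}(-1)^{d-|I|}\frac{|I|^d}{d!}\,\delta_{G_I}.$$

*Then $\mathbf U_z^{(d)}$ is the law of a uniformly random reordering of $z$, and $\|\mathbf U_z\|\le(2e)^d$.*

*Proof.* The measure $|I|^dG_I^d$ is the sum of the point masses at $z\circ\pi$ over all maps $\pi:[d]\to I$. Inclusion–exclusion leaves exactly the surjections onto $[d]$. The norm is at most $2^dd^d/d!\le(2e)^d$. ∎

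**Corollary A.2.**

*(a) Let $F$ be a $[0,1]$-valued function of $M$ variables that is a finite sum of bounded functions of at most $d$ variables each. There is a function $\phi$ of $d$ variables with $|\phi|\le(2e)^d$ and $\mathbb E_{G^d}\phi=\mathbb E_{G^M}F$ for every distribution $G$.*

*(b) If $\mathcal Z$ is finite and $\Delta$ is a permutation-invariant signed measure on $\mathcal Z^d$, then $\mathbf U_\Delta=\sum_z\Delta(z)\mathbf U_z$ satisfies $\mathbf U_\Delta^{(d)}=\Delta$ and $\|\mathbf U_\Delta\|\le(2e)^d\|\Delta\|$.*

*Proof.* For (a), renaming the variables of each summand gives a function $\psi$ with $\mathbb E_{G^d}\psi=\mathbb E_{G^M}F\in[0,1]$ for all $G$. Let $\phi$ be its symmetrization. By Lemma A.1, $\phi(z)=\int\mathbb E_{G^d}\psi\,\mathrm d\mathbf U_z(G)$, which gives the bound. Part (b) follows by linearity. ∎

## B. Proof of Proposition 3.2

Fix an environment and omit it from the notation. Let $t=\lfloor s/2\rfloor$. For a reconstructor or a list, define

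$$\mathrm{err}(R;S,T)=\min_{\mathbf j,\omega}\widehat{\mathcal L}_T\big(R(S_{\mathbf j},\omega)\big),$$

with value $+\infty$ if $|S|<c$. The gain from adding $R$ to a list $\mathbf R$, at support size $m_0\ge c$, is

$$\Gamma_{m_0}(R,\mathbf R)=\mathbb E\big(\mathrm{err}(\mathbf R;S,T)-\mathrm{err}(R;S,T)\big)_+,$$

where $\mathcal D\sim\mathbf D$ and $(S,T)\sim\mathcal D^{m_0}\times\mathcal D^t$.

**Lemma B.1** (Transfer to long datasets). *Let $c\le m_0\le m$ and $\chi=\binom mc/\binom{m_0}c$. For any $R$ and any list $\mathbf R$ of length $L$,*

$$\rho(\mathbf R)\le\rho(R)+\chi\,\Gamma_{m_0}(R,\mathbf R)+\sqrt{\frac{K\ln2+\ln L}{2t}}.$$

*Moreover, $\chi\le\min\{(em/m_0)^c,\ m^c,\ 2^K\}$.*

*Proof.* Let $S$ have size $m$. Conditionally on $\mathcal D$ and $S$, apply Jensen's inequality to $R$, and Hoeffding's maximal inequality to the $L2^K$ candidates of $\mathbf R$. This gives

$$\mathbb E\,\mathrm{err}(R;S,T)\le\rho(R),\qquad \rho(\mathbf R)\le\mathbb E\,\mathrm{err}(\mathbf R;S,T)+\sqrt{\frac{K\ln2+\ln L}{2t}}.\tag{3}$$

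It remains to show that $\Gamma_m\le\chi\Gamma_{m_0}$. We subsample a witness, as do Aliakbarpour et al. (2024). Keep $m_0$ uniformly random positions of $S$. This cannot decrease the error of $\mathbf R$. With probability $1/\chi$, it retains a fixed optimal compression set of $R$, in which case the error of $R$ is unchanged. This proves the inequality.

The bounds on $\chi$ follow from $\binom mc\le m^c/c!$ and $\binom{m_0}c\ge(m_0/c)^c\ge1$. ∎

We will estimate $|\mathfrak R|^{L+1}$ expectations, each by an average of $n$ independent variables bounded in absolute value by $n^{1/4}$. Whenever $L=O(m^c)$, Hoeffding's maximal inequality and the assumption on $n$ give

$$\mathbb E[\text{largest estimation error}]\le 2n^{-1/4}\sqrt{L\ln(2|\mathfrak R|)}\le 1/L.\tag{4}$$

*Proof of Proposition 3.2.* Take $m_0=\lceil s/2\rceil$ and $L=\lceil4\chi/\varepsilon\rceil$. Let $\widehat{\mathbf R}$ minimize (2), and append any $R\in\mathfrak R$ to it.

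On each training task, deleting an entry from this list increases the error for at most one choice of entry, and then by at most 1. Some deletion therefore increases the average error by at most $1/(L+1)$. The resulting list is no better than $\widehat{\mathbf R}$. Hence the empirical version of $\Gamma_{m_0}(R,\widehat{\mathbf R})$ is at most $1/(L+1)$.

By (4), $\mathbb E\,\Gamma_{m_0}(R,\widehat{\mathbf R})\le2/L$, so the middle term of Lemma B.1 is at most $\varepsilon/2$ in expectation. The last term is also at most $\varepsilon/2$, since $\ln L=O(K)$ and $s\ge CK$. ∎

## C. Proof of Theorem 3.1

### C.1. Search Polynomials

Let $r\ge1$ be an integer, $M=\lfloor r^{1+1/c}\rfloor$ and $C_0=\lceil c+48\sqrt{c2^c}\rceil$. We call the elements of $\mathcal V=[M]^{cr}$ *states*, and a subset $\mathcal M\subseteq\mathcal V$ a *marking*.

**Lemma C.1.** *There are functions $p_v(\mathcal M)$, for $v\in\mathcal V$, with the following properties.*

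1. *$p_v\ge0$ and $\sum_vp_v\le1$.*
2. *Each $p_v$ is a fixed linear combination of products $\mathbf 1[v\in\mathcal M]\prod_i\mathbf 1[v_i\notin\mathcal M]$. In each product, $v$ and the $v_i$ together contain at most $C_0r$ distinct elements of $[M]$.*
3. *If $\mathcal M$ includes all the states containing some given set of at most $c$ elements, then $\sum_vp_v\ge1/30$.*

*Proof.* Let $u\in\mathbb R^{\mathcal V}$ be the positive constant unit vector. Let $P$ be the transition matrix that resamples one uniformly chosen coordinate. It is symmetric, fixes $u$, and has its other eigenvalues in $[0,1-\frac1{cr}]$.

Let $\mathsf T_q$ be the Chebyshev polynomial of degree $q=\lceil3\sqrt{cr}\rceil$. We have $|\mathsf T_q|\le1$ on $[0,1]$ and $\mathsf T_q(1+\frac1{cr})\ge1+\frac{q^2}{cr}\ge10$. Therefore

$$W:=\frac{\mathsf T_q(P+\frac1{cr}I)^2}{\mathsf T_q(1+\frac1{cr})^2}=uu^\top+W_0,\qquad W_0u=0,\quad 0\preceq W_0\preceq\tfrac1{100}I.$$

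Let $\Pi$ be the projection onto the unmarked coordinates, $\bar\Pi=I-\Pi$ and $A=\Pi W\Pi$. Let $\mathsf V_j$ be the polynomial of degree $j-1$ with $\mathsf V_j(\cos\varphi)=\sin(j\varphi)/\sin\varphi$. With $J=\lceil2\sqrt{2^cr}\rceil$, define

$$B_j=\bar\Pi W\Pi\,\mathsf V_j(A),\qquad g_0=\bar\Pi u,\qquad g_j=B_j\Pi u\quad(1\le j\le J),$$

$$p_v=\frac12g_0(v)^2+\frac1{2J}\sum_{j=1}^Jg_j(v)^2.$$

*Property 1.* For every vector $x$,

$$\|\bar\Pi W\Pi x\|^2=\|W\Pi x\|^2-\|Ax\|^2\le\langle x,(I-A^2)x\rangle.$$

Since $(1-y^2)\mathsf V_j(y)^2\le1$ on $[0,1]$, we get $\|B_j\|\le1$. Hence every $g_j$ has norm at most 1.

*Property 2.* Expand $g_j(v)$ as a sum over paths that start at the marked state $v$ and take at most $J$ steps of $W$ through unmarked states. Each step changes at most $2q$ coordinates. A term of $g_j(v)^2$ involves two such paths, hence at most $cr+4qJ\le C_0r$ elements.

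*Property 3.* Let $\mu=\|g_0\|^2$ be the fraction of marked states. Split the coordinates into $c$ groups of size $r\le M$. A group contains a given element with probability at least $r/(2M)$. Hence $\mu\ge(r/2M)^c\ge1/(2^cr)$.

If $\mu\ge1/10$, the term $g_0$ suffices. So assume $\mu<1/10$.

Let $f$ be a top unit eigenvector of $A$, with eigenvalue $\cos\varphi$ for $\varphi\in[0,\pi/2]$, and with $\alpha=\langle f,u\rangle\ge0$. Testing $A$ on $\Pi u$ gives $\cos\varphi\ge1-\mu>0$. Hence $f=\Pi f$, and so $\alpha^2\le1-\mu$. Also, $\cos\varphi=\langle f,Wf\rangle\le\alpha^2+(1-\alpha^2)/100$. Together these give

$$0.99\,\mu\le0.99\,(1-\alpha^2)\le1-\cos\varphi\le\mu.$$

It follows that $\alpha\ge0.94$, that $\mu\le\sin^2\varphi\le2\mu$, and that

$$\|\bar\Pi Wf\|\ge\alpha\sqrt\mu-\tfrac1{100}\sqrt{1-\alpha^2}\ge0.92\sqrt\mu,$$

$$\|\Pi u-\alpha f\|^2=1-\mu-\alpha^2\le\mu/99\le0.04^2.$$

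Using $\|B_j\|\le1$, we obtain

$$\|g_j\|\ge\alpha\,\frac{|\sin j\varphi|}{\sin\varphi}\,\|\bar\Pi Wf\|-0.04\ge0.6\,|\sin j\varphi|-0.04.$$

Finally, $\frac1J\sum_{j=1}^J\sin^2j\varphi\ge\frac12-\frac1{2J\sin\varphi}\ge\frac14$. By the triangle inequality, the root mean square of $\|g_1\|,\dots,\|g_J\|$ is at least $0.26$. Thus $\sum_vp_v\ge0.26^2/2\ge1/30$. ∎

### C.2. The Meta-Learner

**Parameters.** Set

$$i_0=\lceil30\ln(4/\varepsilon)\rceil,\qquad r=\Big\lfloor\frac k{16\,i_0C_0}\Big\rfloor,\qquad d=i_0C_0r,\qquad\beta=\Big\lfloor\frac s{2d}\Big\rfloor.$$

For large $C$ we have $r\ge1$. Since $d\le k/16$, we also have $\beta\ge s/(4d)$ and $(2e)^d\le n^{1/4}$. Each training dataset supplies $d$ disjoint blocks of $\beta$ examples and a separate query set $T$ of size $t$.

Let $M=\lfloor r^{1+1/c}\rfloor$ and $m_0=\min\{m,M\beta\}$. Then $M\beta\ge sr^{1/c}/(8i_0C_0)$, so $(m/(M\beta))^c=O(2^\Lambda)$. Consequently, for large $C$, we have $m_0\ge c$ and

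$$\chi=O\big(2^{\max\{\Lambda,0\}}\big),\qquad m_0=m\ \text{ if }\Lambda\le-C.$$

Put $L=\lceil180\chi/\varepsilon\rceil$. A list of this length has the claimed message size.

**Shares.** Consider $M$ hypothetical blocks of $\beta$ examples, and let $S$ consist of their first $m_0$ examples. For a state $v$, let $S_v$ be the subsequence of $S$ lying in the blocks named by $v$.

Given $R_0,\dots,R_L\in\mathfrak R$, a query set $T$ and a threshold $\tau\in[0,1]$, define

$$I_v=\{l:\mathrm{err}(R_l;S_v,T)\le\tau\},\qquad\mathcal M=\{v:I_v\ne\emptyset\}.$$

The *share* of entry $l$ is

$$w_l=\int_0^1\sum_{v\in\mathcal M}p_v(\mathcal M)\,\frac{\mathbf 1[l\in I_v]}{|I_v|}\,\mathrm d\tau.$$

Shares are nonnegative and sum to at most 1. Permuting the entries permutes the shares. Write $\mathbf R=(R_1,\dots,R_L)$, and let $\mathrm{sh}(R_0,\mathbf R)=\mathbb E\,w_0$, where the blocks and $T$ are drawn from a common random task.

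Suppose that $\mathrm{err}(R_0;S,T)\le\tau<\mathrm{err}(\mathbf R;S,T)$. Then every nonempty $I_v$ equals $\{0\}$. An optimal compression set of $R_0$ lies in at most $c$ blocks, and every state containing these blocks is marked. By Lemma C.1, the integrand of $w_0$ is at least $1/30$. Integrating over $\tau$ gives

$$\Gamma_{m_0}(R_0,\mathbf R)\le30\,\mathrm{sh}(R_0,\mathbf R).\tag{5}$$

**Estimation.** Fix $T$. By property 2 of Lemma C.1, $w_0$ is a finite sum of bounded functions of at most $d$ blocks each. Apply Corollary A.2(a), treating each block as one variable. Each training dataset then gives an unbiased estimate of $\mathrm{sh}(R_0,\mathbf R)$ bounded by $n^{1/4}$. The averages $\widehat{\mathrm{sh}}$ of these estimates satisfy (4).

**Choosing the list.** If $R_0,\dots,R_L$ are i.i.d. from any distribution on $\mathfrak R$, symmetry gives $\mathbb E\,\mathrm{sh}(R_0,\mathbf R)\le1/(L+1)$. By the minimax theorem, some distribution $\pi$ on $\mathfrak R^L$ therefore satisfies

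$$\max_{R\in\mathfrak R}\ \mathbb E_{\mathbf R\sim\pi}\,\mathrm{sh}(R,\mathbf R)\le\frac1{L+1}.$$

The meta-learner minimizes the left side over $\pi$, with $\widehat{\mathrm{sh}}$ in place of $\mathrm{sh}$, and draws $\widehat{\mathbf R}$ from the minimizer.

By (4), $\mathbb E\,\mathrm{sh}(R,\widehat{\mathbf R})\le3/L$ for every $R\in\mathfrak R$. By (5), the middle term of Lemma B.1 is at most $90\chi/L\le\varepsilon/2$ in expectation. The last term is at most $\varepsilon/2$, since $\ln L=O(K)$ and $s\ge CK$. This proves (1).

**The case $\Lambda\le-C$.** Now $m_0=m$. For a single $R$, mark the states with $\mathrm{err}(R;S_v,T)\le\tau$. The sum $\sum_vp_v$ is zero if $\tau<\mathrm{err}(R;S,T)$, and lies in $[1/30,1]$ otherwise. Hence

$$F_R=\int_0^1\Big(1-\sum_vp_v\Big)^{i_0}\mathrm d\tau$$

satisfies $0\le F_R-\mathrm{err}(R;S,T)\le\varepsilon/4$.

For fixed $T$, the function $F_R$ takes values in $[0,1]$ and is a finite sum of bounded functions of at most $d$ blocks each. By Corollary A.2(a), we can estimate all the $\mathbb E F_R$ with expected maximum error at most $n^{-1/4}\sqrt{2\ln(2|\mathfrak R|)}\le\varepsilon/8$. Output the $R\in\mathfrak R$ with the smallest estimate. By (3) with $L=1$, its expected excess risk is at most $\varepsilon/4+2\cdot\varepsilon/8+\varepsilon/2=\varepsilon$. ∎

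## D. Proofs of Theorem 3.3 and Corollary 3.4

Let $\eta=1/\lceil5/\varepsilon\rceil$ and $C_1=(2c/\eta)^c\ln(1/\eta)$. Set

$$\lambda_*=\frac{C_1}{m^c},\qquad\gamma=801\,k s^c\lambda_*=801\,C_12^{-\Lambda},\qquad L=\Big\lfloor\frac\eta{2\gamma}\Big\rfloor.$$

For large $C$, we have $\gamma\le\eta/2$, $L\lambda_*\le1$ and $2^\Lambda/C_2\le L\le2^\Lambda$, where $C_2=3204\,C_1/\eta$.

Let $N$ be a multiple of $1/\eta$, chosen sufficiently large after all the other parameters. Below, $o(1)$ refers to $N\to\infty$.

### D.1. The Tasks

A *concept* is a vector in $\mathbb F_2^N$, and a *codebook* is a list of $2^b$ concepts indexed by messages. Codebooks form a group under addition. The first $\eta N$ identifiers in $[N]$ are called *carriers*.

For $a\in[L]$ and $\lambda\in[0,1]$, the environment $\mathbf P_{a,\lambda}$ generates a task by additive secret sharing:

1. Draw a uniform codebook $\Theta=(\theta_\omega)_\omega$ and an independent uniform message $\omega^*$.
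2. Declare each set $E$ of $c$ carriers *active*, independently with probability $\lambda$.
3. For each *slot* $(a',E)$, where $a'\in[L]$ and $E$ is a set of $c$ carriers, give every $i\in E$ a *piece*, which is an element of the codebook group. The pieces are independent and uniform, except that those of slot $(a,E)$ are conditioned to sum to $\Theta$ when $E$ is active.
4. Let the input $x_i$ consist of $i$ and, if $i$ is a carrier, all its pieces. The task is the uniform distribution on the $N$ examples $(x_i,\theta_{\omega^*}(i))$.

Any proper subset of the pieces of a slot is uniform and independent of $\Theta$, of the slot's activity and of all other slots. The environment $\mathbf P_0:=\mathbf P_{a,0}$ does not depend on $a$.

Given $c$ distinct carriers forming a set $E$, and a message $\omega$, the reconstructor $R_a$ sums the pieces of slot $(a,E)$. It then labels each input by applying entry $\omega$ of this sum to the input's identifier. On other compression sets it predicts 0.

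Since $m^c\ge2^C$, a dataset of size $m$ contains at least $\eta m/2\ge c$ distinct carriers with probability at least $1-\eta$. In that case, it contains no active set with probability at most $\exp(-\lambda_*(\eta m/2c)^c)=\eta$. An active set and the message $\omega^*$ give zero loss. Hence

$$\rho(R_a;\mathbf P_{a,\lambda_*})\le2\eta.\tag{6}$$

### D.2. Hiding the Index from Short Tasks

**Lemma D.1.** *There are environments $\mathbf D_0,\mathbf D_1,\dots,\mathbf D_L$ such that, for every $a\in[L]$:*

1. *$\mathbf D_a\ge\mathbf P_{a,\lambda_*}/(1+\eta)$ as measures.*
2. *The laws of the $n$ training datasets under $\mathbf D_a$ and $\mathbf D_0$ are within total variation distance $\eta$. They are equal if $k=s$.*

*Proof.* Let $\nu_a(\lambda)=\mathbf P_{a,\lambda}^{(s)}$. Condition on the $s$ drawn identifiers, and let $\mathcal E$ be the family of $c$-sets of drawn carriers, so that $|\mathcal E|\le s^c$. The law of the dataset depends on the active sets only through the active subfamily $\mathcal A\subseteq\mathcal E$. Call this law $\nu_{\mathcal A}$. Averaging over $\mathcal A$ gives

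$$\sum_{\mathcal I\subseteq\mathcal E}\lambda^{|\mathcal I|}\sum_{\mathcal A\subseteq\mathcal I}(-1)^{|\mathcal I|-|\mathcal A|}\nu_{\mathcal A}.$$

After averaging over the identifiers, $\nu_a(\lambda)$ is thus a polynomial in $\lambda$. For $i\ge1$, its $i$-th coefficient is a signed measure of norm at most $2^i\binom{s^c}i\le(2es^c/i)^i$.

Put $\lambda_0=k/s^c$, so that $\lambda_*\le\lambda_0\le1$. For $\lambda\in[0,\lambda_0]$, the terms of degree greater than $20k$ have total norm at most

$$\frac\lambda{\lambda_0}\sum_{i>20k}\Big(\frac e{10}\Big)^i\le\frac\lambda{\lambda_0}\,e^{-2k}.\tag{7}$$

Markov's polynomial inequality states that a real polynomial $p$ of degree at most $D$ satisfies $\max|p'|\le(2D^2/\lambda_0)\max|p|$, where both maxima are over $[0,\lambda_0]$. With $D=20k$, the functional $p\mapsto p(\lambda_*)-p(0)$ therefore has norm at most $800\,ks^c\lambda_*$. By the Hahn–Banach and Riesz theorems, it is represented by a signed measure $\sigma$ on $[0,\lambda_0]$ of at most that norm. Taking $p=1$ shows that $\sigma$ has total mass zero.

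In the permutation-invariant signed measure

$$\Delta_a=\nu_a(\lambda_*)-\nu_a(0)-\int\nu_a(\lambda)\,\mathrm d\sigma(\lambda),$$

all terms of degree at most $20k$ cancel. By (7), $\|\Delta_a\|\le(\lambda_*/\lambda_0+\|\sigma\|)e^{-2k}\le\gamma e^{-2k}$.

Define

$$\mathbf C_a=\int\mathbf P_{a,\lambda}\,\mathrm d\sigma(\lambda)+\mathbf 1[k=s]\,\mathbf U_{\Delta_a}.$$

This signed measure has total mass zero. By Corollary A.2(b) and $2e<e^2$, its norm is at most $2\gamma$. Let $\mathbf B=\sum_{a\in[L]}|\mathbf C_a|$, so that $\|\mathbf B\|\le\eta$, and set

$$\mathbf D_a=\frac{\mathbf P_{a,\lambda_*}+\mathbf B-\mathbf C_a}{1+\|\mathbf B\|},\qquad\mathbf D_0=\frac{\mathbf P_0+\mathbf B}{1+\|\mathbf B\|}.$$

Since $\mathbf B\ge\mathbf C_a$, these are probability measures and the first claim holds.

If $k=s$, then $\mathbf D_a^{(s)}=\mathbf D_0^{(s)}$. Otherwise $k\ge\ln n$, and the two laws differ by $\Delta_a/(1+\|\mathbf B\|)$. Their $n$-fold products are then within distance $n\gamma e^{-2k}\le\eta$. ∎

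### D.3. Reconstructing Without the Index

Call a predictor *close* to a concept if they agree on more than a $\frac12+\eta$ fraction of the non-carriers. A predictor that is not close to $\theta_{\omega^*}$ has loss at least $(1-\eta)(\frac12-\eta)\ge\frac12-2\eta$.

**Lemma D.2.** *Let $c'\le m$, and let $H$ be any map from $\mathcal Z^{c'}$ to predictors. If $a$ is uniform, $\mathcal D\sim\mathbf P_{a,\lambda_*}$ and $S'\sim\mathcal D^{c'}$, then*

$$\Pr[H(S')\text{ is close to }\theta_{\omega^*}]\le\frac{8^{c'}\lambda_*}{\eta^2L2^b}\le\eta\,2^{3c'+C-K-\Lambda}.$$

*Proof.* We start with a standard list-decoding fact. Take a fixed number of independent uniform concepts, viewed as sign vectors on the non-carriers. With probability $1-o(1)$, their pairwise correlations are at most $\eta^2$. If a predictor is close to $l\ge1$ of them, Cauchy–Schwarz then gives $4\eta^2l^2\le l+\eta^2l^2$. So every predictor is close to at most $1/(3\eta^2)$ of them.

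By a union bound over the $2^{c'}$ label vectors, it suffices to prove the first inequality with $4^{c'}$ in place of $8^{c'}$, for maps $H$ that ignore the labels. Condition on the drawn identifiers, and let $\mathcal E$ be the family of $c$-sets of drawn carriers, so that $|\mathcal E|\le2^{c'}$. There are three cases.

*No member of $\mathcal E$ is active.* The inputs are independent of $\theta_{\omega^*}$. The conditional probability of being close is $o(1)$.

*Exactly one member $E^*$ is active.* This has probability at most $|\mathcal E|\lambda_*$. Since $\Theta$ is uniform and is the prescribed sum of only one fully visible slot, the visible pieces are independent and uniform whatever the value of $(a,E^*,\omega^*)$. This triple is therefore uniform and independent of the inputs.

The sums of the fully visible slots contain $L|\mathcal E|2^b$ independent uniform concepts, and the triple selects the true concept among them. The conditional probability of being close is thus at most $1/(3\eta^2L|\mathcal E|2^b)+o(1)$.

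*At least two members are active.* This has probability at most $4^{c'}\lambda_*^2$. The message $\omega^*$ is uniform and independent of the inputs and $\Theta$ taken together. The conditional probability of being close is at most $1/(3\eta^22^b)+o(1)$.

Since $\lambda_*\le1/L$, the three cases contribute at most

$$\frac{(1+4^{c'})\lambda_*}{3\eta^2L2^b}+o(1).$$

The $o(1)$ term is uniform in $H$ and in $c'\le m$, so the first inequality holds for large $N$. The second follows from $m^c2^b\ge2^K$ and $L\ge2^\Lambda/C_2$, once $2^C\ge C_1C_2/\eta^3$. ∎

*Proof of Theorem 3.3.* By (6) and Lemma D.1, $\rho(R_a;\mathbf D_a)\le3\eta\le\varepsilon$.

Fix a $(c',b')$-reconstructor $R'$ with $K'+3c'\le K+\Lambda-C$. Draw $a$ uniformly, then a task from $\mathbf P_{a,\lambda_*}$, then a dataset of size $m$. Apply Lemma D.2 to each of the $2^{K'}$ pairs $(\mathbf j,\omega)$. With probability at least $1-\eta$, no candidate of $R'$ is close to the true concept. Hence

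$$\frac1L\sum_a\rho(R';\mathbf D_a)\ge\frac{1-\eta}{1+\eta}\Big(\frac12-2\eta\Big)\ge\frac12-4\eta.$$

This remains true in expectation when $R'$ is the output of the meta-learner trained on $\mathbf D_0$. By Lemma D.1, training on $\mathbf D_a$ instead changes the $a$-th term by at most $\eta$. Some $a$ therefore has $\mathbb E\,\rho(\widehat R;\mathbf D_a)\ge\frac12-5\eta\ge\frac12-\varepsilon$. ∎

*Proof of Corollary 3.4.* Fix the reconstructor and its prior. In the same random experiment, let $F_{\mathbf j}\subseteq\Omega$ be the set of messages that give a predictor close to the true concept with compression set $\mathbf j$. Lemma D.2 and Fubini's theorem give $\mathbb E\sum_{\mathbf j}P_\Omega(F_{\mathbf j})\le\eta2^{-B}$. So, with probability at least $1-\eta$, every $F_{\mathbf j}$ has prior mass at most $2^{-B}$.

On this event, data processing for KL gives $Q_\Omega(F_{\mathbf j})\,B\ln2\le\kappa+\ln2$ for every admissible posterior. Every choice of $\mathbf j$ and $Q_\Omega$ then has expected loss at least $\frac12-2\eta-\frac{\kappa+\ln2}{2B\ln2}$. The remaining steps of the previous proof lose at most $3\eta$. ∎

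## E. Proof of Theorem 3.5

We choose a codebook that is almost $s$-wise independent. We then repair the remaining bias with a small mixture, in the spirit of N. Alon et al. (2003).

**The tasks.** Let $\eta=\varepsilon/3$, $N=\lceil m^2/\eta\rceil$, $\mathcal X=[N]$ and

$$G=\max\Big\{1,\Big\lfloor\binom mc\Big/\ln(1/\eta)\Big\rfloor\Big\}.$$

A codebook $\Theta=(\theta_{i,\omega})$ now consists of $G2^b\ge2^K/(2\ln(1/\eta))$ labelings of $[N]$, indexed by $i\in[G]$ and $\omega\in\{0,1\}^b$. In the environment $\mathbf P_\Theta$, a task has uniform inputs and is labeled by a uniformly chosen entry of $\Theta$. In $\mathbf P_0$, it is labeled by a uniformly random function.

Consider a uniformly random map $g$ from the $c$-subsets of $[N]$ to $[G]$. A sample of $m$ inputs has a repetition with probability at most $\eta$. Without repetitions, its $c$-subsets all miss a given value $i$ with probability $(1-1/G)^{\binom mc}\le\eta$. We may therefore fix a map $g$ for which a uniform $i$ is missed with probability at most $2\eta$.

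Let $R_\Theta$ output $\theta_{g(E),\omega}$ when the retained inputs form a $c$-set $E$, and predict 0 otherwise. Then $\rho(R_\Theta;\mathbf P_\Theta)\le2\eta$ for every $\Theta$.

**Balanced codebooks.** Put $\xi=\eta(2e)^{-s}$. Call $\Theta$ *balanced* if every labeling of every set of $l$ inputs, $1\le l\le s$, occurs among its entries with frequency within $\xi2^{-s}$ of $2^{-l}$.

We have $(4e)^2<2^7$ and $s\le K/8$. By Hoeffding's inequality, a uniformly random codebook is therefore unbalanced with probability at most

$$2(2N)^s\exp\big(-2G2^b\eta^2(4e)^{-2s}\big)\le2(2N)^s\exp\Big(-\frac{\eta^2\,2^{K/8}}{\ln(1/\eta)}\Big).$$

Since $m\le2^K$, the logarithm of the prefactor is $O(K^2)$. The probability is thus at most $\eta$ for $K\ge C$.

**Exact matching.** For balanced $\Theta$, the difference $\Delta_\Theta=\mathbf P_\Theta^{(s)}-\mathbf P_0^{(s)}$ satisfies $|\Delta_\Theta(z)|\le\xi\,\mathbf P_0^{(s)}(z)$ for every dataset $z$. Hence the single measure

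$$\mathbf B=\xi\sum_z\mathbf P_0^{(s)}(z)\,|\mathbf U_z|$$

dominates $|\mathbf U_{\Delta_\Theta}|$ for all balanced $\Theta$ at once. By Lemma A.1, $\|\mathbf B\|\le\eta$. For each balanced $\Theta$, define the environment

$$\mathbf D_\Theta=\frac{\mathbf P_\Theta+\mathbf B-\mathbf U_{\Delta_\Theta}}{1+\|\mathbf B\|}.$$

Then $\rho(R_\Theta;\mathbf D_\Theta)\le3\eta=\varepsilon$. Moreover, $\mathbf D_\Theta^{(s)}=(\mathbf P_0^{(s)}+\mathbf B^{(s)})/(1+\|\mathbf B\|)$ does not depend on $\Theta$. This proves the first two claims.

**The new task.** Since the law of the training data does not depend on $\Theta$, any procedure amounts to one fixed randomized learning algorithm applied to the $m$ new examples. Under $\mathbf P_0$, the labels of unseen inputs are fair coins, so its expected loss is at least $\frac12(1-m/N)\ge\frac12-\eta$.

The average of $\mathbf P_\Theta$ over all codebooks is $\mathbf P_0$. The average over balanced codebooks is therefore within total variation distance $\eta$ of $\mathbf P_0$. So for some balanced $\Theta$, the expected loss is at least $\frac12-2\eta$ under $\mathbf P_\Theta$. Under $\mathbf D_\Theta$, it is at least $(\frac12-2\eta)/(1+\eta)\ge\frac12-\varepsilon$. ∎
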